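# A Short Proof of the Duality and Regret Theorems for Dual Averaging on Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balandat, Krichene, Tomlin and Bayen (2016) base their analysis of Dual Averaging on a duality theorem: a regularizer with modulus of convexity $\gamma$ on a reflexive Banach space has a conjugate that is smooth with modulus $\gamma^*$. We prove this theorem in two elementary steps and deduce their regret bound by one telescoping sum. The proof uses no differentiability theory, no superlinear growth estimate and no continuous-time process. It also shows that the conjugate is finite everywhere, so the algorithm is always well defined. As in the original proof, the convexity inequality is used at every subgradient. We show that the conclusion forces this hypothesis, and that the theorem is false if the inequality holds at only one subgradient per point, as the printed definition allows. Short proofs of the applications to compact metric spaces and continuous zero-sum games are included.

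## 1. Introduction

Dual Averaging (Nesterov, 2009) is an online algorithm that plays the maximizer of a regularized sum of past rewards. Balandat et al. (2016), henceforth BKTB, extended it to reflexive Banach spaces and to arbitrary moduli of convexity, and used it to learn equilibria of continuous games. Their main duality theorem rests on results of Asplund (1968) and Strömberg (2011). Their regret bound then follows Kwon and Mertikopoulos (2014): it differentiates along a continuous-time process, smooths the learning rate, and estimates a discretization error.

Other routes are known for both parts. The duality between uniformly convex and uniformly smooth functions is classical (Zălinescu, 1983; Azé and Penot, 1995; Zălinescu, 2002, Section 3.5). This is the closest earlier work, and it obtains the duality within a system of equivalences between chord, subgradient and monotonicity conditions. Discrete-time regret proofs in finite dimensions appear in McMahan (2017) and Orabona (2019), and for power-type moduli in Johnson et al. (2025). Héliou et al. (2020) and Lugosi and Neu (2023) treat strongly convex regularizers on spaces of distributions.

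How much of this theory does the general statement need? Its main difficulty is that the maximizer defining the algorithm must exist. For a quadratic modulus this is immediate. A general modulus may grow only linearly, and then it does not dominate a large reward vector. The usual remedy is to first replace it by a superlinear modulus. Liu et al. (2022, Section 4), for example, do this for uniformly monotone operators with convex domain, and treat other domains in Hilbert space through resolvents.

We avoid this replacement. The proof has three steps.

1. Linear growth already shows that maximizers survive perturbations of a *fixed* size. Hence they exist for every reward vector.
2. Comparing two maximizers gives one two-sided inequality. Uniqueness, differentiability and both moduli are read off from it.
3. Comparing the action played with the action that sees the next reward gives the regret bound.

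The only outside inputs are two basic facts about convex functions (Appendix A), neither of which involves uniform convexity or differentiability. We never pass to a chord inequality, take a biconjugate or integrate along a segment.

Each step has a precedent. Step 1 applies to maximizers the fixed-radius argument commonly used to show that a uniformly smooth function is finite everywhere. Using convexity at both maximizers, as in Step 2, is the device of Nesterov (2009, Lemma 1) and of BKTB. Step 3 is the "be the leader" argument (Kalai and Vempala, 2005), written with Nesterov's potential. The simplification is that these three steps suffice for the general theorem, with its exact constants. In the finite-dimensional quadratic case they reduce to familiar arguments. We know of no earlier source for the example in Section 5.

Section 2 states the main results. Sections 3 and 4 give the applications, and Section 5 gives the example concerning the hypothesis. The main results are proved in Appendix B, which depends only on Appendix A. The remaining proofs are in Appendix C.

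## 2. Duality and Regret on Reflexive Banach Spaces

Let $X$ be a real reflexive Banach space. In round $\tau$ a learner picks $x_\tau\in\mathcal X\subset X$ and then sees a reward vector $u_\tau\in X^*$. Put $U_t=\sum_{\tau\le t}u_\tau$, with $U_0=0$. The regret and the worst-case regret are

$$R_t(x)=\sum_{\tau=1}^t\langle x-x_\tau,u_\tau\rangle,\qquad \mathcal R_t=\sup_{x\in\mathcal X}R_t(x).$$

### 2.1 Preliminaries

Throughout, $f:X\to(-\infty,\infty]$ is proper, convex and lower semicontinuous (lsc), and $f^*(\xi)=\sup_x\{\langle x,\xi\rangle-f(x)\}$. A point attaining this supremum is a *maximizer for $\xi$*. Thus $x$ is a maximizer for $\xi$ exactly when $\xi\in\partial f(x)$.

A *modulus* is a convex lsc function $\gamma:[0,\infty)\to[0,\infty]$ that vanishes exactly at $0$. The quotient $\tilde\gamma(r)=\gamma(r)/r$ is positive and non-decreasing. For $s\ge0$ let

$$\gamma^*(s)=\sup_{r\ge0}\{rs-\gamma(r)\},\qquad \tilde\gamma^{-1}(s)=\sup\{r\ge0:\gamma(r)\le rs\}.$$

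If $\tilde\gamma$ is strictly increasing, the second function extends its ordinary inverse. If $s<\tilde\gamma(\varepsilon)$, then $\gamma(r)>rs$ for all $r\ge\varepsilon$, so $\tilde\gamma^{-1}(s)\le\varepsilon$ and $0\le\gamma^*(s)\le\varepsilon s$. Hence

$$\tilde\gamma^{-1}(s)\to0\quad\text{and}\quad\gamma^*(s)=o(s)\qquad\text{as }s\to0.\tag{1}$$

**Definition 1.** The function $f$ *has modulus $\gamma$* if, whenever $\xi_0\in\partial f(x_0)$,

$$f(x)\ge f(x_0)+\langle x-x_0,\xi_0\rangle+\gamma(\|x-x_0\|)\qquad\text{for all }x\in X.\tag{2}$$

This is uniform essential strong convexity in the form used in BKTB's proof. We do not need their two side conditions, namely strict convexity on convex subsets of $\operatorname{dom}\partial f$ and local boundedness of $(\partial f)^{-1}$.

**Theorem 2 (Duality).** *Let $f$ have modulus $\gamma$.*

*(i) Every $\xi\in X^*$ has exactly one maximizer. The conjugate $f^*$ is finite and Fréchet differentiable on all of $X^*$, and $Df^*(\xi)$ is that maximizer. For all $\xi,\Delta\in X^*$,*

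$$\|Df^*(\xi+\Delta)-Df^*(\xi)\|\le\tilde\gamma^{-1}\big(\|\Delta\|_*/2\big).\tag{3}$$

*(ii) For all $\xi,\Delta\in X^*$,*

$$f^*(\xi+\Delta)\le f^*(\xi)+\langle Df^*(\xi),\Delta\rangle+\gamma^*(\|\Delta\|_*).\tag{4}$$

BKTB conclude that $f^*$ is *essentially Fréchet differentiable*. This means that $\operatorname{int}\operatorname{dom}f^*$ is non-empty, that $f^*$ is Fréchet differentiable there, and that $\|Df^*\|\to\infty$ along sequences tending to a boundary point of the domain. Part (i) contains this, since $X^*$ has no boundary. Part (ii) is their uniform essential smoothness with modulus $\gamma^*$.

The definition printed by BKTB differs from Definition 1 in one quantifier. Besides the side conditions, it asks for (2) at *some* $\xi_0$ for each $x_0\in\operatorname{dom}\partial f$, whereas their proof applies (2) to arbitrary subgradients. We call the printed version the *one-subgradient condition*. The next result determines which version is needed.

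**Proposition 3 (The hypothesis is exact).**

*(a) Suppose that for each $\xi\in\operatorname{dom}\partial f^*$, inequality (4) holds for all $\Delta$ with some $z\in X$ in place of $Df^*(\xi)$. Then $f$ has modulus $\gamma$.*

*(b) The one-subgradient condition implies none of (3), (4) and the regret bound (5) below.*

*(c) The one-subgradient condition does imply that $f^*$ is essentially Fréchet differentiable, with the unique maximizer as its derivative.*

By (a), Theorem 2 covers every pair $(f,\gamma)$ for which the conclusion of BKTB's duality theorem is true. Part (c) is the qualitative assertion that they take from Strömberg (2011); see also Volle and Zălinescu (2012). We prove it for completeness.

### 2.2 The Regret of Dual Averaging

Let $h$ be proper, convex and lsc with $\operatorname{dom}h=\mathcal X$, and put $\underline h=\inf h$. Fix learning rates $\eta_0=\eta_1\ge\eta_2\ge\dots>0$. Dual Averaging plays $x_{t+1}=Dh^*(\eta_tU_t)$ for $t\ge0$.

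**Theorem 4 (Regret).** *If $h$ has modulus $\gamma$, then Dual Averaging is well defined for every reward sequence, and for all $x\in\mathcal X$,*

$$R_t(x)\le\frac{h(x)-\underline h}{\eta_t}+\sum_{\tau=1}^t\|u_\tau\|_*\,\tilde\gamma^{-1}\Big(\frac{\eta_{\tau-1}}2\|u_\tau\|_*\Big).\tag{5}$$

This is exactly BKTB's bound. If $\gamma(r)\ge Cr^{1+\kappa}$ with $C,\kappa>0$, then $\tilde\gamma^{-1}(s)\le(s/C)^{1/\kappa}$, so the sum is at most $(2C)^{-1/\kappa}\sum_\tau\eta_{\tau-1}^{1/\kappa}\|u_\tau\|_*^{1+1/\kappa}$.

## 3. Online Optimization over a Compact Metric Space

Let $(S,d)$ be a compact metric space with a Borel measure $\mu$. Take $X=L^p(S,\mu)$ with $1<p<\infty$, and let $\mathcal X$ be the set of probability densities in $X$. Write $\mathcal B(s,\vartheta)$ for those supported in the open ball of radius $\vartheta$ about $s$.

**Corollary 5.** *In the setting of Theorem 4, suppose that $|u_\tau(s)-u_\tau(s')|\le\chi(d(s,s'))$ for all $\tau,s,s'$, where $\chi$ is non-decreasing. Then for every $t$ and every $\vartheta>0$,*

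$$\mathcal R_t\le\frac{\sup_{s\in S}\inf_{x\in\mathcal B(s,\vartheta)}h(x)-\underline h}{\eta_t}+t\chi(\vartheta)+\sum_{\tau=1}^t\|u_\tau\|_*\,\tilde\gamma^{-1}\Big(\frac{\eta_{\tau-1}}2\|u_\tau\|_*\Big).$$

## 4. Repeated Continuous Zero-Sum Games

Let $S_1,S_2$ be compact metric spaces, and let $u:S_1\times S_2\to\mathbb R$ be the continuous payoff of player 1. Write $\bar u$ for its extension to mixed strategies. In round $\tau$ the players draw actions $s^1_\tau,s^2_\tau$, independently given the past. They then observe $u^1_\tau=u(\cdot,s^2_\tau)$ and $u^2_\tau=-u(s^1_\tau,\cdot)$ respectively. The realized regret of player $i$ is

$$\rho^i_t=\max_{s\in S_i}\sum_{\tau=1}^t\big(u^i_\tau(s)-u^i_\tau(s^i_\tau)\big).$$

A strategy is *Hannan consistent* if $\limsup_t\rho^i_t/t\le0$ almost surely against every opponent. Let $\hat x^i_t=\frac1t\sum_{\tau\le t}\delta_{s^i_\tau}$.

**Theorem 6 (Learning equilibria).**

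*(a) Let $\mu_i$ be a finite Borel measure of full support on $S_i$. Suppose player $i$ samples from the Dual Averaging densities in $L^p(S_i,\mu_i)$, and that these guarantee $\limsup_t\mathcal R_t/t\le0$. Then this strategy is Hannan consistent.*

*(b) If both players are Hannan consistent, then almost surely $(\hat x^1_t,\hat x^2_t)$ converges weakly to the set of Nash equilibria.*

The locally $Q$-regular measures used by BKTB are finite and have full support. The proof of Theorem 6 is the standard one for finite games (Freund and Schapire, 1999; Cesa-Bianchi and Lugosi, 2006), which carries over directly.

## 5. An Example: One Subgradient per Point Is Not Enough

Let $X=\mathbb R\times\ell^2$ with its Hilbert norm, and let $c_n=10^{-n}$ for $n\ge1$. Define

$$f(a,w)=\begin{cases}\dfrac{a^2}{10}+\dfrac{\|w\|^2}2+\displaystyle\sum_n|w_n|&\text{if }w_n\ge c_na^2\text{ for all }n,\\[1ex]+\infty&\text{otherwise.}\end{cases}\tag{6}$$

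Wherever $f$ has a subgradient, one of the constraints is active. Adding a large outward normal of that constraint gives another subgradient, and this one satisfies (2) with $\gamma(r)=r^2/2$. However, $f$ is much flatter than $r^2/2$ along the curve $w_n=c_na^2$. Appendix C verifies these claims and deduces Proposition 3(b).

## Appendix A. Two Facts From Convex Analysis

Let $g$ be proper, convex and lsc on a reflexive Banach space. The following facts are standard (Zălinescu, 2002).

**Fact 1.** *If the sublevel sets of $g$ are bounded, then $g$ attains its minimum.*

Indeed, its non-empty sublevel sets are nested and weakly compact, so they have a common point.

**Fact 2.** *The function $g$ has a subgradient at some point.*

Indeed, $g$ has a continuous affine minorant. So for large $K$, Fact 1 gives a minimizer $x$ of $g+K\|\cdot\|$. The sum rule, valid because the norm is continuous, gives $0\in\partial g(x)+K\,\partial\|\cdot\|(x)$.

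## Appendix B. Proofs of the Main Results

### Proof of Theorem 2

*Step 1: maximizers exist.* Let $A$ be the set of $\xi\in X^*$ that have a maximizer. It is non-empty by Fact 2. Put $c=\min\{1,\gamma(1)\}>0$, so that $\gamma(r)\ge cr$ for $r\ge1$.

Let $\xi\in A$ have maximizer $x$, and let $\|\Delta\|_*<c$. By (2), whenever $\|y-x\|\ge1$,

$$f(y)-\langle y,\xi+\Delta\rangle\ \ge\ f(x)-\langle x,\xi+\Delta\rangle+(c-\|\Delta\|_*)\,\|y-x\|.$$

By Fact 1, $\xi+\Delta\in A$. Any point of $X^*$ can be reached from $\xi$ in finitely many steps of length less than $c$, so $A=X^*$. In particular $f^*$ is finite everywhere.

*Step 2: compare two maximizers.* Let $\xi,\Delta\in X^*$ be arbitrary. Let $x$ and $y$ be any maximizers for $\xi$ and $\xi+\Delta$, and put $r=\|y-x\|$. Then

$$E:=f^*(\xi+\Delta)-f^*(\xi)-\langle x,\Delta\rangle=f(x)-f(y)+\langle y-x,\xi+\Delta\rangle.$$

Apply (2) at $(y,\xi+\Delta)$ for a lower bound, and at $(x,\xi)$ for an upper bound:

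$$\gamma(r)\ \le\ E\ \le\ r\|\Delta\|_*-\gamma(r).\tag{7}$$

All the remaining claims follow from (7).

- For $\Delta=0$ it gives $\gamma(r)=0$, so the maximizer is unique.
- It gives $0\le E\le\gamma^*(\|\Delta\|_*)$, which is $o(\|\Delta\|_*)$ by (1). So $f^*$ has Fréchet derivative $x$ at $\xi$, and (4) holds.
- Its outer terms give $\gamma(r)\le r\|\Delta\|_*/2$, which yields (3). ∎

### Proof of Theorem 4

By Theorem 2 the plays exist and $\underline h=-h^*(0)$ is finite. Subtracting a constant from $h$, we may assume $\underline h=0$. Put

$$\Phi_\tau=\sup_{x\in\mathcal X}\{R_\tau(x)-h(x)/\eta_\tau\},$$

so that $\Phi_0=0$. For $\tau\ge1$, the point $y=Dh^*(\eta_{\tau-1}U_\tau)$ maximizes $R_\tau-h/\eta_{\tau-1}$, because $R_\tau$ and $\langle\cdot,U_\tau\rangle$ differ by a constant. Since $h\ge0$ and $\eta_\tau\le\eta_{\tau-1}$,

$$\Phi_\tau\ \le\ R_\tau(y)-\frac{h(y)}{\eta_{\tau-1}}\ =\ R_{\tau-1}(y)-\frac{h(y)}{\eta_{\tau-1}}+\langle y-x_\tau,u_\tau\rangle\ \le\ \Phi_{\tau-1}+\|u_\tau\|_*\|y-x_\tau\|.$$

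As $x_\tau=Dh^*(\eta_{\tau-1}U_{\tau-1})$, inequality (3) gives $\|y-x_\tau\|\le\tilde\gamma^{-1}(\eta_{\tau-1}\|u_\tau\|_*/2)$. Sum over $\tau\le t$ and use $R_t(x)\le h(x)/\eta_t+\Phi_t$. ∎

## Appendix C. Remaining Proofs

### Proof of Proposition 3

*(a)* Let $\xi_0\in\partial f(x_0)$. Then $f^*(\xi_0+\Delta)\ge f^*(\xi_0)+\langle x_0,\Delta\rangle$ for all $\Delta$, so $\xi_0\in\operatorname{dom}\partial f^*$. The corresponding $z$ satisfies $\langle x_0-z,\Delta\rangle\le\gamma^*(\|\Delta\|_*)$ for all $\Delta$, so $z=x_0$ by (1). Hence, for all $x$ and $\Delta$,

$$\begin{aligned}f(x)&\ge\langle x,\xi_0+\Delta\rangle-f^*(\xi_0+\Delta)\\&\ge f(x_0)+\langle x-x_0,\xi_0\rangle+\langle x-x_0,\Delta\rangle-\gamma^*(\|\Delta\|_*).\end{aligned}$$

The supremum of the last two terms over $\Delta$ is $\gamma^{**}(\|x-x_0\|)=\gamma(\|x-x_0\|)$. This gives (2).

*(b)* The function (6) is proper, convex and lsc, and $f\ge0=f(0)$. We first note a general inequality. Let $q$ be a quadratic form with $f-q$ convex, and let $\xi\in\partial f(x)$. Then

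$$f(x')\ge f(x)+\langle x'-x,\xi\rangle+q(x'-x).\tag{8}$$

To see this, divide by $\lambda\in(0,1)$ and let $\lambda\to0$ in

$$\lambda\langle x'-x,\xi\rangle\le f(x+\lambda(x'-x))-f(x)\le\lambda\big(f(x')-f(x)\big)-\lambda(1-\lambda)\,q(x'-x).$$

The choice $q=\|\cdot\|^2/10$ shows that $f$ is strictly convex and has modulus $r^2/10$. By Theorem 2, $(\partial f)^{-1}=Df^*$ is Lipschitz. So both side conditions hold.

Next let $\xi=(\sigma,\zeta)\in\partial f(x)$, where $x=(a,w)$. Since $\zeta\in\ell^2$, some $n$ has $\zeta_n<1$. If $w_n>c_na^2$, then slightly lowering $w_n$ would lower $f-\langle\cdot,\xi\rangle$, whose partial derivative in $w_n$ is $w_n+1-\zeta_n>0$. Therefore $w_n=c_na^2$.

Put $\nu=(-a,\ e_n/(2c_n))$, where $e_n$ is the $n$th unit vector. Every $x'=(a',w')\in\operatorname{dom}f$ satisfies

$$\langle x'-x,\nu\rangle\ge-a(a'-a)+\tfrac12(a'^2-a^2)=\tfrac12(a'-a)^2.$$

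Combining this with (8) for $q(a,w)=\|w\|^2/2$ gives

$$f(x')\ge f(x)+\langle x'-x,\xi-\nu\rangle+\tfrac12\|x'-x\|^2.$$

So the one-subgradient condition holds with $\gamma(r)=r^2/2$. For this modulus, $\tilde\gamma^{-1}(s)=2s$ and $\gamma^*(s)=s^2/2$.

Now take $\bar x=(1,(c_n)_n)$ and $\bar\xi=(\tfrac12,0)$. Then

$$f(\bar x)=\tfrac1{10}+\tfrac1{198}+\tfrac19<\tfrac14,\qquad f^*(\bar\xi)\ge\tfrac12-f(\bar x)>\tfrac14.$$

Since $f^*(0)=0$ and $Df^*(0)=0$, each of the three bounds contradicts this.

- Bound (3) would give $\|Df^*(\bar\xi)\|\le\frac12$, and so $f^*(\bar\xi)\le\langle Df^*(\bar\xi),\bar\xi\rangle\le\frac14$.
- Bound (4) would give $f^*(\bar\xi)\le\frac18$.
- Bound (5), with $h=f$, $t=1$, $\eta_1=1$ and $u_1=\bar\xi$, would give $\frac12=R_1(\bar x)\le f(\bar x)+\frac14$.

*(c)* Let $A\ne\emptyset$ be the set of functionals that have a maximizer. Take $\xi\in A$ with maximizer $x_0$, and put

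$$g(x)=f(x)-f(x_0)-\langle x-x_0,\xi\rangle\ge0.$$

The zeros of $g$ form a convex subset of $\operatorname{dom}\partial f$ on which $f$ is affine. So $x_0$ is the only zero.

Fix $r>0$, and suppose that $g(x_k)\to0$ with $\|x_k-x_0\|=r$. A subsequence converges weakly, and its limit is $x_0$ because $g$ is weakly lsc. If $\xi_0$ is the subgradient at $x_0$ for which (2) holds, then along this subsequence

$$0<\gamma(r)\le g(x_k)+\langle x_k-x_0,\xi-\xi_0\rangle\to0,$$

which is impossible. So $g$ has a positive infimum on this sphere. By convexity there is $c>0$ with $g(x)\ge c\|x-x_0\|$ whenever $\|x-x_0\|\ge r$. For $\|\Delta\|_*<c$, Fact 1 gives $\xi+\Delta\in A$, and

$$0\le f^*(\xi+\Delta)-f^*(\xi)-\langle x_0,\Delta\rangle=\sup_x\{\langle x-x_0,\Delta\rangle-g(x)\}\le r\|\Delta\|_*.$$

Thus $A$ is open and, since $r$ was arbitrary, $Df^*(\xi)=x_0$.

Conversely, let $\xi\in\operatorname{int}\operatorname{dom}f^*$. On a sublevel set $\{f-\langle\cdot,\xi\rangle\le b\}$, each $\Delta\in X^*$ satisfies $\varepsilon\langle x,\Delta\rangle\le f^*(\xi+\varepsilon\Delta)+b<\infty$ for small $\varepsilon>0$. The set is therefore bounded by the uniform boundedness principle, and $\xi\in A$ by Fact 1. Hence $A=\operatorname{int}\operatorname{dom}f^*$.

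Finally, let $\xi_j\in A$ tend to $\xi$, and suppose that $x_j=Df^*(\xi_j)$ has a bounded subsequence. Let $x$ be a weak limit of a further subsequence. Passing to the limit in $f(y)\ge f(x_j)+\langle y-x_j,\xi_j\rangle$ gives $\xi\in\partial f(x)$. So $\xi\in A$, and $\xi$ is not a boundary point. ∎

### Proof of Corollary 5

For $s\in S$ and $x\in\mathcal B(s,\vartheta)$ we have $U_t(s)\le\langle x,U_t\rangle+t\chi(\vartheta)$. An average of $U_t$ is at most its supremum, so

$$\mathcal R_t\le\sup_sU_t(s)-\sum_{\tau\le t}\langle x_\tau,u_\tau\rangle\le\sup_s\inf_{x\in\mathcal B(s,\vartheta)}R_t(x)+t\chi(\vartheta).$$

Now apply (5). ∎

### Proof of Theorem 6

*(a)* Let $x_\tau$ be the densities of player $i$, and let $U_t=\sum_{\tau\le t}u^i_\tau$. Uniform densities on small balls show that $\sup_{x\in\mathcal X}\langle x,U_t\rangle=\max_sU_t(s)$. Hence

$$\rho^i_t=\mathcal R_t+\sum_{\tau\le t}W_\tau,\qquad W_\tau=\langle x_\tau,u^i_\tau\rangle-u^i_\tau(s^i_\tau).$$

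Given the past and the opponent's current action, $s^i_\tau$ has density $x_\tau$. So the $W_\tau$ are martingale differences, bounded by $2\max|u|$. The Azuma–Hoeffding inequality and the Borel–Cantelli lemma give $\sum_{\tau\le t}W_\tau=o(t)$ almost surely.

*(b)* The realized payoffs cancel when the two regrets are added. So for all $a\in S_1$ and $b\in S_2$,

$$\bar u(\delta_a,\hat x^2_t)-\bar u(\hat x^1_t,\delta_b)\le(\rho^1_t+\rho^2_t)/t.$$

Almost surely the right side has $\limsup$ at most $0$. On that event, every weak limit point $(z^1,z^2)$ satisfies $\bar u(\delta_a,z^2)\le\bar u(z^1,\delta_b)$ for all $a,b$. Integrating gives $\bar u(x^1,z^2)\le\bar u(z^1,x^2)$ for all mixed strategies $x^1,x^2$. Taking $x^2=z^2$, and separately $x^1=z^1$, shows that $(z^1,z^2)$ is a Nash equilibrium. The space of pairs of mixed strategies is weakly compact and metrizable, so the sequence converges to the set of equilibria. ∎
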